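# The Critical Dimension for Differentiability of Convex Set-Valued Mappings and its Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a set-valued mapping from an open convex subset of $\mathbb R^n$ to $\mathbb R^m$ with convex graph and nonempty compact values. We study its differentiability in the Hausdorff distance, the derivative being taken in the completion of the space of pairs of convex sets. If $m\le 3$, then $G$ is differentiable almost everywhere, for every $n$. If $m\ge4$, it can fail to be directionally differentiable at every point and in every nonzero direction. In all dimensions we give a sharp Hausdorff measure estimate for the normal directions in which differentiability fails. As an application, for any closed convex set $K$, any matrix $A$ with $m$ columns and almost every $b$, all solutions of $Az-b\in K$ are nondegenerate if $m\le3$. For $m\ge 4$ their defect of nondegeneracy is at most $\lfloor m/2\rfloor-1$, and this bound is best possible.

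*Keywords:* Set-valued mapping, directional derivative, Rademacher theorem, Sard theorem, constraint nondegeneracy, parametric convex programming

*2020 Mathematics Subject Classification:* 26B25, 26E25, 28A78, 49J53, 90C31

## 1. Introduction

Several notions of derivative are in use for set-valued mappings, see for instance Tyurin (1965), Banks and Jacobs (1970), Pecherskaya (1986), and Aubin and Frankowska (1990). This paper concerns the one based on the Hausdorff distance. We ask whether convexity forces this derivative to exist almost everywhere, as it does for real functions.

Let $\Omega\subset\mathbb R^n$ be open and convex, and let $G$ assign to each $x\in\Omega$ a nonempty compact convex subset of $\mathbb R^m$. We write $S$ for the unit sphere of $\mathbb R^m$, $\rho_H$ for the Hausdorff distance, $\mathcal H^q$ for Hausdorff measure, and
$$\varphi(x,u)=\delta^*(u\mid G(x))=\max\{\langle u,z\rangle\mid z\in G(x)\}.$$

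Two pairs $(A,B)$ and $(C,D)$ of nonempty compact convex sets are equivalent if $A+D=B+C$. The classes $[A,B]$ form a normed space $\mathcal P$ with norm $\rho_H(A,B)$. The map $[A,B]\mapsto\delta^*(\cdot\mid A)-\delta^*(\cdot\mid B)$ identifies the completion of $\mathcal P$ with $C(S)$.

**Definition 1.1.** $G$ is *directionally differentiable* at $x$ in a direction $v$ if $\alpha^{-1}[\varphi(x+\alpha v,\cdot)-\varphi(x,\cdot)]$ converges uniformly on $S$ as $\alpha\downarrow0$.

**Definition 1.2.** $G$ is *differentiable* at $x$ if there is a linear map $D:\mathbb R^n\to C(S)$ with
$$\|\varphi(x+v,\cdot)-\varphi(x,\cdot)-Dv\|_{C(S)}=o(|v|).$$

Differentiability in the sense of Tyurin and of Banks and Jacobs requires in addition that the limit lie in $\mathcal P$. Our negative results therefore apply to their notion as well. For the positive results the completion is necessary (Example 2.10). Lipschitz continuity alone gives nothing, since a rotating segment in the plane is nowhere differentiable.

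Following Pecherskaya, Xia, Wang and Zhang (2003) studied the derivative of $G(x)=\{z\mid Az\le h(x)\}$ and applied it to perturbed linear programs. Their main assumption is nondegeneracy: the active rows of $A$ are linearly independent at every vertex. For a finite matrix this holds for almost all right-hand sides. It is natural to ask whether nondegeneracy and differentiability remain typical for arbitrary convex constraints.

The answer depends only on $m$. Suppose that the graph of $G$ is convex, and let $\Sigma_k(x)$ be the set of $u\in S$ for which the concave function $\varphi(\cdot,u)$ has a superdifferential of dimension at least $k$ at $x$. We prove, for $1\le k\le n$ and $0<s\le (m-1)/2$, that
$$\mathcal H^{m-1-2s}(\Sigma_k(x))=0\quad\text{for }\mathcal H^{n-k+s}\text{-almost every }x\in\Omega. \tag{1}$$
The exponents are sharp in the nontrivial range $s\le k$. It follows that $G$ is differentiable almost everywhere when $m\le3$. For every $m\ge4$ we construct a mapping with convex graph that has no directional derivative in any nonzero direction.

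It is classical that $\varphi$ is differentiable at almost every *pair* $(x,u)$, see Rockafellar (1970, Theorem 35.9). Definition 1.2 needs one null set of parameters that serves for *all* $u$. A preprint of Moameni (2011) asserts that saddle functions always have a dense set of such good parameters; Theorem 2.9 shows that a restriction on the dimension is needed. The Rademacher theorem of Daniilidis and Quincampoix (2022) concerns convexity of the graphical derivative, which is automatic for convex graphs.

The closest earlier results are those on segments in convex surfaces by Ewald, Larman and Rogers (1970), Larman and Rogers (1971), and Pavlica and Zajíček (2007). The case $n=1$, $m=3$ is also close to the Morse–Sard theorem for differences of convex functions of two variables, due to Landis and to Pavlica and Zajíček (2006). The form of (1) is that of the Dubovitskiĭ–Federer theorems of Hajłasz, Korobkov and Kristensen (2017) and Ferone, Korobkov and Roviello (2020). The exponents in (1) are those of $C^2$ mappings, although no smoothness is assumed here.

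Our proof uses three known ideas. We fix some coordinates of a subgradient, as in Zajíček (1979). We parametrize what remains as in Minty (1962) and Alberti and Ambrosio (1999). We reach the endpoint exponent by a density argument of the kind used by Bates (1993). The examples use a variant of the construction of Whitney (1935).

Section 2 proves (1), through a theorem on arbitrary monotone sets, and shows that it is sharp. Section 3 gives the consequences for multipliers, optimal solution sets and nondegeneracy in convex programming.

## 2. Differentiability for convex set-valued mappings

The following assumption will be used.

**AM1** The graph $\{(x,z)\mid x\in\Omega,\ z\in G(x)\}$ is convex.

Equivalently, $\varphi(\cdot,u)$ is concave for every $u$. Then $\varphi$ is a finite concave-convex function on $\Omega\times\mathbb R^m$, so it is locally Lipschitz (Rockafellar (1970, Theorem 35.1)). Define
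$$\begin{aligned}
\operatorname{Sol}(x,u)&=\{z\in G(x)\mid\langle u,z\rangle=\varphi(x,u)\},\\
\Lambda(x,u)&=\{y\in\mathbb R^n\mid\varphi(x',u)\le\varphi(x,u)+\langle y,x'-x\rangle\ \text{ for all }x'\in\Omega\},\\
\Sigma_k(x)&=\{u\in S\mid\dim\Lambda(x,u)\ge k\}.
\end{aligned}$$
The mappings $\operatorname{Sol}$ and $\Lambda$ are locally bounded, have closed graphs relative to $\Omega\times\mathbb R^m$, and have nonempty convex values.

We write $\mathbb B(w,r)$ for a closed ball and $\mathbb B$ for the unit ball. The content $\mathcal H^q_\infty(E)$ is the infimum of $\sum(\operatorname{diam}U_i)^q$ over countable covers of $E$. It has the same null sets as $\mathcal H^q$. An $\mathcal H^0$-null set is empty.

**Lemma 2.1.** *Let AM1 hold, and let $T\subset S\setminus\Sigma_1(x)$ be compact. Then $\nabla_x\varphi(x,\cdot)$ is continuous on $T$, and*
$$\varphi(x+v,u)=\varphi(x,u)+\langle\nabla_x\varphi(x,u),v\rangle+o(|v|) \tag{2}$$
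*uniformly in $u\in T$. In particular, $G$ is differentiable at $x$ if and only if $\Sigma_1(x)=\emptyset$.*

**Proof.** Let $x_j\to x$, $u_j\to u\in T$ and $y_j\in\Lambda(x_j,u_j)$. The sequence $y_j$ is bounded, and its cluster points lie in the singleton $\Lambda(x,u)$. Thus $y_j\to\nabla_x\varphi(x,u)$. This proves the continuity. By compactness of $T$, it also gives
$$\sup\{|y-\nabla_x\varphi(x,u)|\ \mid\ u\in T,\ y\in\Lambda(x+v,u)\}\to0\quad(v\to0).$$
For $y\in\Lambda(x+v,u)$ we have
$$\langle y,v\rangle\le\varphi(x+v,u)-\varphi(x,u)\le\langle\nabla_x\varphi(x,u),v\rangle,$$
and (2) follows. Conversely, if $G$ is differentiable at $x$, then so is every $\varphi(\cdot,u)$, and $\Sigma_1(x)=\emptyset$. □

The next lemma collects Frostman's lemma and Eilenberg's inequality.

**Lemma 2.2.** [12, Theorems 8.8 and 7.7]

(i) *Let $q>0$. A compact set $E\subset\mathbb R^n$ has $\mathcal H^q(E)>0$ if and only if it carries a nonzero Borel measure $\nu$ with $\nu(U)\le(\operatorname{diam}U)^q$ for all Borel sets $U$.*

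(ii) *If $q\ge1$, $\mathcal H^q(E)=0$ and $f:E\to\mathbb R$ is Lipschitz, then $\mathcal H^{q-1}(f^{-1}(\lambda))=0$ for almost every $\lambda$.*

In the next two lemmas, $l\ge0$ and $d,k\ge1$ are integers and $Z\subset\mathbb R^{l+d}$ is compact. We are given a Lipschitz map $p:Z\to\mathbb R^l$, a map $t:Z\to\mathbb R^k$, and a bounded family of $k\times l$ matrices $L(w)$ such that
$$|t(w')-t(w)-L(w)(p(w')-p(w))|\le C_0|w'-w|^2\qquad(w,w'\in Z). \tag{3}$$
No continuity of $L$ is assumed. The map $\chi=(t,p)$ is Lipschitz by (3).

**Lemma 2.3.** *For $s>0$, put*
$$\Theta(w,r)=r^{-l-2s}\,\mathcal H^{l+s}_\infty\big(\chi(Z\cap\mathbb B(w,r))\big).$$
*Then $\Theta$ is bounded on $\mathbb R^{l+d}\times(0,1]$, and $\Theta(w,r)\to0$ as $r\downarrow0$ for almost every $w$.*

**Proof.** Fix $w_0$ and put $Z_r=Z\cap\mathbb B(w_0,r)$. Suppose that $0<\rho\le r$ and
$$|t(w')-t(w)|\le C\big(|p(w')-p(w)|+\rho\big)\qquad(w,w'\in Z_r). \tag{4}$$
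Let $J$ be the number of cubes of a grid of mesh $\rho$ in $\mathbb R^l$ that meet $p(Z_r)$, with $J=1$ if $l=0$. By (4), the part of $\chi(Z_r)$ over one cube has diameter at most $C\rho$. Hence
$$\Theta(w_0,r)\le Cr^{-l-2s}J\rho^{l+s},\qquad J\le C(r/\rho)^l. \tag{5}$$
By (3), inequality (4) holds with $\rho=r^2$ and a constant independent of $w_0$. So $\Theta$ is bounded.

If $w_0\notin Z$, then $\Theta(w_0,r)=0$ for small $r$. Extend $p$ to a Lipschitz map on $\mathbb R^{l+d}$. It remains to consider a density point $w_0\in Z$ at which $p$ has a derivative $D$. At such a point $\operatorname{dist}(w,Z)=o(|w-w_0|)$. From now on, constants may depend on $w_0$.

Suppose first that $D$ is not surjective. Then $p(Z_r)$ has diameter $O(r)$ and lies within distance $o(r)$ of a hyperplane. With $\rho=r^2$ we get $J=o((r/\rho)^l)$, and (5) gives $\Theta(w_0,r)\to0$.

Suppose now that $D$ has a right inverse $D^+$. This includes the case $l=0$. We claim that for small $r$,
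$$\|L(w)-L(w_0)\|\le Cr\qquad(w\in Z_{2r}). \tag{6}$$
For a unit vector $e\in\mathbb R^l$, choose $w''\in Z$ with $w''=w_0+rD^+e+o(r)$. Then $p(w'')-p(w_0)=re+o(r)$, uniformly in $e$. Applying (3) to the ordered pairs $(w_0,w'')$, $(w,w'')$ and $(w,w_0)$, and eliminating $t$, we obtain
$$|(L(w)-L(w_0))(p(w'')-p(w_0))|\le Cr^2.$$
Taking the supremum over $e$ proves (6).

Fix an integer $M\ge1$. The constants below do not depend on $M$. For small $r$, every point of $\mathbb B(w_0,r)$ is within $r/M^2$ of $Z$, and
$$|p(w)-p(w_0)-D(w-w_0)|\le r/M^2\qquad(w\in\mathbb B(w_0,2r)).$$
Given $w,w'\in Z_r$, choose $w^i\in Z_{2r}$ within $r/M^2$ of $w+\frac iM(w'-w)$, with $w^0=w$ and $w^M=w'$. Then
$$|w^{i+1}-w^i|\le\frac{4r}M,\qquad |p(w^{i+1})-p(w^i)|\le\frac{|p(w')-p(w)|}M+\frac{Cr}{M^2}.$$
By (3) and (6),
$$|t(w^{i+1})-t(w^i)-L(w_0)(p(w^{i+1})-p(w^i))|\le\frac{Cr\,|p(w')-p(w)|}M+\frac{Cr^2}{M^2}.$$
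Summing over $i$ gives (4) with $\rho=r^2/M$. By (5), $\limsup_{r\downarrow0}\Theta(w_0,r)\le CM^{-s}$. Now let $M\to\infty$. □

**Lemma 2.4.** *If $0<s\le d/2$, then $\mathcal H^{d-2s}(\chi^{-1}(x))=0$ for $\mathcal H^{l+s}$-almost every $x\in\mathbb R^{k+l}$.*

**Proof.** It suffices to show that for each $\eta>0$ the set
$$E=\{x\mid\mathcal H^{d-2s}_\infty(\chi^{-1}(x))\ge\eta\}$$
is $\mathcal H^{l+s}$-null. The content can be computed with open covers, and an open set containing one fibre of $\chi$ contains all nearby fibres. Hence $E$ is compact. If $\mathcal H^{l+s}(E)>0$, Lemma 2.2(i) gives a nonzero measure $\nu$ on $E$ with $\nu\le\mathcal H^{l+s}_\infty$.

Divide $\mathbb R^{l+d}$ into closed grid cubes $Q$ of diameter $r\le1$. Let $F_r$ be the step function equal to $r^{-l-2s}\nu(\chi(Z\cap Q))$ on the interior of $Q$. Each $x\in E$ belongs to at least $\eta r^{2s-d}$ of the sets $\chi(Z\cap Q)$. Therefore
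$$\eta\,\nu(E)\le r^{d-2s}\sum_Q\nu(\chi(Z\cap Q))=C\int F_r(w)\,dw.$$
The functions $F_r$ vanish outside a fixed bounded set, and $F_r\le\Theta(\cdot,r)$ almost everywhere. By Lemma 2.3 and dominated convergence, the integral tends to zero along $r=1/j$. This contradicts $\nu(E)>0$. □

The next lemma will provide all the counterexamples.

**Lemma 2.5.** *Let $d,k\ge1$ be integers, $0<s\le k$ and $2s<d$. There are a compact set $W\subset\mathbb R^d$ and a map $t:W\to[0,1]^k$ such that*
$$|t(a)-t(a')|\le|a-a'|^2\qquad(a,a'\in W), \tag{7}$$
*$\mathcal H^s(t(W))>0$, and every nonempty fibre of $t$ has Hausdorff dimension at least $d-2s$. If $s=k$, then $t(W)=[0,1]^k$.*

**Proof.** Let $W$ consist of the points $a=\sum_{j\ge1}2^{-j}j^{-1}\omega_j$ with $\omega_j\in\{0,1\}^d$. If two digit sequences first differ at level $j$, then
$$|a-a'|\ge\gamma_j:=\frac{2^{-j}}{j(j+1)}.$$
In particular, $a$ determines its digits. Put
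$$n_j=\lfloor 2sj+4s\log_2(1+j/j_0)\rfloor.$$
Since $2s<d$, we can choose $j_0$ so large that $n_j-n_{j-1}\le d$ for all $j\ge1$.

Mark the first $n_j-n_{j-1}$ digits of $\omega_j$. List all marked digits in order, and cut the list into blocks $\beta_0,\beta_1,\ldots\in\{0,1\}^k$. With $\kappa=2^{-k/s}\le1/2$, define
$$t(a)=(1-\kappa)\sum_{i\ge0}\kappa^i\beta_i.$$
The image is the self-similar set whose $i$-th generation consists of $2^{ki}=\kappa^{-is}$ nonoverlapping cubes of side $\kappa^i$. Its natural measure shows that $\mathcal H^s(t(W))>0$. For $s=k$ the image is the whole cube.

If two sequences first differ at level $j$, their first $\lfloor n_{j-1}/k\rfloor$ blocks agree. Hence
$$|t(a)-t(a')|\le C2^{-n_{j-1}/s}\le C4^{-j}j^{-4}\le C|a-a'|^2.$$

To estimate a fibre, fix the marked digits and choose the others independently and uniformly. For the resulting measure, a set of diameter less than $\gamma_j$ has mass at most $2^{n_j-dj}=2^{-(d-2s)j+o(j)}$. Since $\gamma_{j+1}=2^{-j+o(j)}$, Lemma 2.2(i) shows that the fibre has dimension at least $d-2s$. A dilation of $W$ now gives (7). □

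Call a set $\Gamma$ of quadruples $(x,y,u,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^d\times\mathbb R^d$ *monotone* if any two of its elements satisfy
$$\langle x-x',y-y'\rangle+\langle u-u',z-z'\rangle\ge0.$$
Let $\Gamma_k(x)$ be the set of pairs $(u,z)$ for which $\{y\mid(x,y,u,z)\in\Gamma\}$ contains a $k$-dimensional convex set.

**Theorem 2.6.** *Let $\Gamma$ be monotone, $1\le k\le n$ and $0<s\le d/2$. Then $\mathcal H^{d-2s}(\Gamma_k(x))=0$ for $\mathcal H^{n-k+s}$-almost every $x\in\mathbb R^n$.*

**Proof.** Passing to the closure, we may assume that $\Gamma$ is closed. Put $l=n-k$. Choose $k$ of the $n$ coordinates, and split $x=(t,p)$ and $y$ accordingly in $\mathbb R^k\times\mathbb R^l$.

For $\theta\in\mathbb Q^k$ and an integer $j\ge1$, let $\mathcal T$ be the set of tuples $(t,p,\xi,u,z,L)$, with all entries of norm at most $j$, such that
$$\big((t,p),\ (\theta+e,\ \xi-L^Te),\ u,\ z\big)\in\Gamma\qquad\text{for all }e\in\mathbb R^k,\ |e|\le1/j. \tag{8}$$
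Here $L$ is a $k\times l$ matrix. There are countably many sets $\mathcal T$, and each is compact.

The affine hull of a $k$-dimensional convex set projects bijectively onto some coordinate $k$-plane, and the image of the set contains a ball with rational centre. So every triple $(x,u,z)$ with $(u,z)\in\Gamma_k(x)$ occurs in some $\mathcal T$. It is enough to treat one $\mathcal T$.

Take two tuples in $\mathcal T$. Apply monotonicity to the point (8) of the first, with arbitrary $e$, and to that of the second, with $e=0$. This gives
$$\langle e,\ t'-t-L(p'-p)\rangle\le\Delta:=\langle p'-p,\xi'-\xi\rangle+\langle u'-u,z'-z\rangle.$$
Thus $\Delta\ge0$ and $|t'-t-L(p'-p)|\le j\Delta$. Put $w=(p+\xi,u+z)\in\mathbb R^{l+d}$. Then
$$|w'-w|^2=|p'-p|^2+|\xi'-\xi|^2+|u'-u|^2+|z'-z|^2+2\Delta.$$
It follows that $p$, $u$ and $z$ are Lipschitz functions of $w$ on a compact set $Z$, that $t$ is also determined by $w$, and that
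$$|t'-t-L(p'-p)|\le\tfrac j2|w'-w|^2.$$
Choosing one matrix $L$ for each $w$, we obtain (3). The contribution of $\mathcal T$ to $\Gamma_k(x)$ is the image of $\chi^{-1}(x)$ under the Lipschitz map $w\mapsto(u,z)$. Lemma 2.4 completes the proof. □

**Theorem 2.7.** *Suppose that AM1 holds. Then (1) holds for $1\le k\le n$ and $0<s\le(m-1)/2$. Moreover:*

(i) *If $m\le3$, then $G$ is differentiable at almost every $x\in\Omega$.*

(ii) *If $m=2$, the set where $G$ is not differentiable is $\mathcal H^{n-1/2}$-null.*

(iii) *If $m\ge4$, then for almost every $x$ the set $\Sigma_1(x)$ is $\mathcal H^{m-3}$-null, and (2) holds uniformly on compact subsets of $S\setminus\Sigma_1(x)$.*

**Proof.** Let
$$\Gamma=\{(x,-y,u,z)\mid x\in\Omega,\ u\in\mathbb R^m,\ y\in\Lambda(x,u),\ z\in\operatorname{Sol}(x,u)\}. \tag{9}$$
For two elements of this set,
$$\langle u,z'\rangle\le\varphi(x',u)\le\langle u,z\rangle+\langle y,x'-x\rangle.$$
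Adding the same inequality with the two elements exchanged shows that $\Gamma$ is monotone.

For $\lambda>0$ we have $\Lambda(x,\lambda u)=\lambda\Lambda(x,u)$. So the projection of $\Gamma_k(x)$ to the $u$-space contains the cone $\bigcup_{\lambda>0}\lambda\Sigma_k(x)$. By Theorem 2.6 with $d=m$, this cone is $\mathcal H^{m-2s}$-null for $\mathcal H^{n-k+s}$-almost every $x$. Since $m-2s\ge1$, Lemma 2.2(ii) with $f(u)=|u|$ gives (1).

Now take $k=1$ and apply Lemma 2.1. The choice $s=1$ gives (iii) and the case $m=3$ of (i). The choice $s=1/2$ gives (ii). For $m=1$ the sphere has two points, and (i) is the usual theorem on concave functions. □

We next allow arbitrarily many linear constraints, with right-hand sides that need not be concave. Consider
$$G(x)=\{z\mid\langle a_i,z\rangle\le h_i(x),\ i\in I\}, \tag{10}$$
where $I$ is any index set, $|a_i|=1$ and $h_i:\Omega\to\mathbb R$.

**AM2** Each $G(x)$ is bounded and has nonempty interior. There is a convex function $g:\Omega\to\mathbb R$ such that all the functions $h_i-g$ are concave.

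The second condition holds, for example, if the gradients of the $h_i$ have a common Lipschitz constant.

**Corollary 2.8.** *Let $G$ be given by (10). If AM2 holds and $m\le3$, then $G$ is differentiable almost everywhere.*

**Proof.** The mapping
$$\tilde G(x,\tau)=\{z\mid\langle a_i,z\rangle\le h_i(x)-g(x)+\tau,\ i\in I\}$$
has convex graph. Its values are compact, because the nonempty ones have the same recession cone as $G(x)$. They are nonempty exactly when $\tau\ge g(x)-r(x)$, where $r(x)>0$ is the inradius of $G(x)$. The finite function $g-r$ is therefore convex and continuous. So each $(x,g(x))$ is interior to the domain of $\tilde G$.

Fix $x_0$. Near $(x_0,g(x_0))$, the support functions $\tilde\varphi(x,\tau,u)$, $u\in S$, have a common Lipschitz constant $\kappa$ in $\tau$. There $\tilde\varphi(x,\tau,u)-\kappa\tau$ is concave in $(x,\tau)$ and nonincreasing in $\tau$. Substituting $\tau=g(x)$ shows that $\varphi(x,u)-\kappa g(x)$ is concave on a small ball $U$ about $x_0$, for all $u\in S$.

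Thus $G(x)+\kappa(\sup_Ug-g(x))\mathbb B$ satisfies AM1 on $U$. This mapping and $g$ are both differentiable almost everywhere, and hence so is $G$. □

**Theorem 2.9.**

(i) *Let $1\le k\le n$, $0<s\le k$ and $2s<m-1$. There are a mapping $G$ satisfying AM1 on $(-1,2)^n$ and a compact set $P\subset[0,1]^n$ with $\mathcal H^{n-k+s}(P)>0$, such that $\Sigma_k(x)$ has Hausdorff dimension at least $m-1-2s$ for every $x\in P$. If $s=k$, then $P=[0,1]^n$.*

(ii) *For all $m\ge4$ and $n\ge1$ there is a mapping satisfying AM1 on $(0,1)^n$ that is not directionally differentiable at any point in any nonzero direction.*

**Proof.** (i) Take $W$ and $t$ from Lemma 2.5 with $d=m-1$, and let $P=t(W)\times[0,1]^{n-k}$. Lemma 2.2(i), applied to a product measure, gives $\mathcal H^{n-k+s}(P)>0$. Write $\bar x=(x_1,\ldots,x_k)$ and $u_a=(2a,-1)$, and define
$$G(x)=\{z\in\mathbb B(0,R)\mid\langle u_a,z\rangle\le|a|^2-|\bar x-t(a)|\ \text{ for all }a\in W\}.$$
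Choose $R$ so that the ball contains $(0,2\sqrt k)$ and all the points $z_a=(a,|a|^2)$. The first of these points belongs to every $G(x)$. The graph is convex because the right-hand sides are concave.

If $\bar x=t(a)$, then $z_a\in G(x)$. Indeed, (7) gives, for every $a'\in W$,
$$\langle u_{a'},z_a\rangle=|a'|^2-|a-a'|^2\le|a'|^2-|t(a)-t(a')|.$$
Consequently
$$\varphi(x,u_a)\le|a|^2-|\bar x-t(a)|,\quad\text{with equality when }\bar x=t(a). \tag{11}$$
At points with $\bar x=t(a)$, the set $\Lambda(x,u_a)$ therefore contains the unit ball of $\mathbb R^k\times\{0\}$. The map $a\mapsto u_a/|u_a|$ is bi-Lipschitz on $W$, so (i) follows.

(ii) Let $G_1$ be the mapping of (i) for $n=k=s=1$. Let $\psi(x,u;v)$ be the directional derivative in $x$ of its support function. It is finite. It is also lower semicontinuous in $u$, being a supremum of continuous difference quotients.

Fix $x\in(0,1)$. Choose $a_j\in W$ with $t(a_j)>x$ and $t(a_j)\to x$. We may assume that $a_j\to a$, so $t(a)=x$. By (11) and concavity,
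$$\psi(x,u_a;1)\le-1,\qquad\psi(x,u_{a_j};1)\ge1.$$
Thus $\psi(x,\cdot\,;1)$ is discontinuous, and by homogeneity so is its restriction to $S$. Choosing $t(a_j)<x$ gives the same conclusion for $\psi(x,\cdot\,;-1)$.

Now put $G(x)=G_1(x_1)+\cdots+G_1(x_n)$. The quotients in Definition 1.1 converge pointwise to $\sum_i\psi(x_i,\cdot\,;v_i)$. A finite sum of finite lower semicontinuous functions is continuous only if each term is continuous. For $v\ne0$ the limit is therefore discontinuous, and the convergence cannot be uniform. □

Part (i) shows that the exponent $m-1-2s$ in (1) cannot be lowered. At the endpoint $s=(m-1)/2\le k$, applying (i) to smaller values of $s$ shows that $n-k+s$ cannot be lowered. In particular, the exponent $n-1/2$ in Theorem 2.7(ii) is best possible.

**Example 2.10.** Let $F$ be a $2\pi$-periodic $C^2$ function with $|F|,|F''|\le1/2$, such that $F''$ has unbounded variation on a period. For $|x|<1$ and $u=(\cos\theta,\sin\theta)$, put
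$$\varphi(x,u)=2-x^2+F(x+\theta).$$
Since $\varphi+\varphi_{\theta\theta}\ge0$ and $\varphi_{xx}<0$, this defines a mapping into $\mathbb R^2$ satisfying AM1. Its derivative is $-2x+F'(x+\theta)$. The angular derivative of a planar support function has bounded variation. So this derivative lies in $\mathcal P$ for no $x$.

**Remark 2.11.** A volume comparison explains why $m=3$ is critical. Under AM1, the set $H=\frac12(G(x+v)+G(x-v))$ lies in $G(x)$. Put $\varepsilon=\rho_H(G(x),H)$. For small $v$, the set $(G(x)+\mathbb B)\setminus(H+\mathbb B)$ contains a cap of height $\varepsilon$ of a unit ball, so its volume is at least $c\varepsilon^{(m+1)/2}$.

By the Brunn–Minkowski inequality, $V(x)=\operatorname{vol}(G(x)+\mathbb B)^{1/m}$ is concave, and
$$\operatorname{vol}(H+\mathbb B)^{1/m}\ge\tfrac12\big(V(x+v)+V(x-v)\big).$$
By Alexandrov's theorem, the right side is $V(x)-O(|v|^2)$ for almost every $x$. At these points $\varepsilon=O(|v|^{4/(m+1)})$. This is $o(|v|)$ for $m\le2$. For $m=3$ it is only $O(|v|)$, and the density argument of Lemma 2.3 supplies the missing gain.

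## 3. Application to convex programming

Let $G$ satisfy AM1, and consider
$$\max\ \langle c,z\rangle\quad\text{s.t.}\quad z\in G(x). \tag{12}$$
Its optimal solution set is $\operatorname{Sol}(x,c)$, and its set of multipliers (shadow prices) for the parameter $x$ is $\Lambda(x,c)$. We take one of $x$ and $c$ outside a null set and leave the other arbitrary.

**Lemma 3.1.** *Let $\Gamma$ be a monotone set as in Theorem 2.6. For almost every $x$ and every $1\le k\le n$, each nonempty convex subset of $\Gamma_k(x)$ has dimension less than $d-2k$.*

**Proof.** Apply Theorem 2.6 with $s=\min\{k,d/2\}$. The exceptional set is Lebesgue null, because $n-k+s\le n$. Outside it, $\Gamma_k(x)$ is empty if $2k\ge d$, and is $\mathcal H^{d-2k}$-null otherwise. □

**Theorem 3.2.** *Suppose that AM1 holds.*

(i) *For almost every $x\in\Omega$ and every $c\ne0$, either $\Lambda(x,c)$ is a singleton or*
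$$2\dim\Lambda(x,c)+\dim\operatorname{Sol}(x,c)\le m-2.$$

(ii) *For almost every $c\in\mathbb R^m$ and every $x\in\Omega$, either $\operatorname{Sol}(x,c)$ is a singleton or*
$$2\dim\operatorname{Sol}(x,c)+\dim\Lambda(x,c)\le n-1.$$

*In particular, if $n\le2$, then for almost every $c$ the solution of (12) is unique and continuous on all of $\Omega$.*

**Proof.** Let $\Gamma$ be the set (9).

(i) If $k=\dim\Lambda(x,c)\ge1$, then $\Gamma_k(x)$ contains $\{\lambda c\mid\lambda>0\}\times\operatorname{Sol}(x,c)$. Lemma 3.1 gives $1+\dim\operatorname{Sol}(x,c)<m-2k$.

(ii) The set $\Gamma'=\{(u,z,x,y)\mid(x,y,u,z)\in\Gamma\}$ is monotone, with the two dimensions exchanged. If $k=\dim\operatorname{Sol}(x,c)\ge1$, then $\Gamma'_k(c)$ contains the nonempty convex set $\{x\}\times(-\Lambda(x,c))$. Lemma 3.1 gives $\dim\Lambda(x,c)<n-2k$.

Finally, a locally bounded single-valued mapping with closed graph is continuous. □

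We now turn to nondegeneracy. Let $K\subset\mathbb R^n$ be a nonempty closed convex set, let $A$ be an $n\times m$ matrix, and consider
$$Az-b\in K. \tag{13}$$
For a solution $z$, let $N$ be the normal cone to $K$ at $Az-b$. Define the *defect* of $z$ to be
$$\dim(\operatorname{span}N\cap\ker A^T).$$
Defect zero is constraint nondegeneracy, see Robinson (2003). For $K=-\mathbb R^n_+$ it is the linear independence of the active rows assumed by Xia, Wang and Zhang (2003).

**Theorem 3.3.** *For almost every $b\in\mathbb R^n$, every solution of (13) with defect $k\ge1$ satisfies*
$$k+1\le\dim N\le m-1-k.$$
*For such $b$, all solutions are therefore nondegenerate if $m\le3$, and have defect at most $\lfloor m/2\rfloor-1$ if $m\ge4$.*

**Proof.** The set of $b$ for which (13) is solvable is convex, so its boundary is null. Let $b$ be an interior point of it. If $\lambda\in N\cap\ker A^T$, then $\langle\lambda,b'-b\rangle\ge0$ for every $b'$ in that set, so $\lambda=0$. When $k\ge1$, the cone $N$ is nonzero and hence is not contained in $\ker A^T$. This gives $\dim N\ge k+1$.

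The set
$$\Gamma=\{(b,-\lambda,A^T\lambda,z)\mid Az-b\in K,\ \lambda\text{ normal to }K\text{ at }Az-b\}$$
is monotone, by monotonicity of the normal cone mapping. A point $\lambda$ in the relative interior $\operatorname{ri}N$ can be moved inside $N$ in $k$ independent directions without changing $A^T\lambda$. Thus $\Gamma_k(b)$ contains $A^T(\operatorname{ri}N)\times\{z\}$, a convex set of dimension $\dim N-k$. Lemma 3.1 gives $\dim N-k<m-2k$. □

**Remark 3.4.** The genericity theorems of Pataki and Tunçel (2001) and Drusvyatskiy and Lewis (2011) concern the solution for a generic objective. Theorem 3.3 concerns all feasible points at once. For finitely many sufficiently smooth constraints, or for tame data, conclusions of this kind hold in every dimension by Sard-type theorems, see Spingarn and Rockafellar (1979) and Ioffe (2007). For two arbitrary convex bodies, Schneider (1999) obtains transversality after a generic rigid motion. In (13) only translations are available and $K$ is arbitrary. The following theorem shows that the bounds above are then exact.

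**Theorem 3.5.** *Let $k\ge1$ and $j\ge0$ be integers.*

(i) *If $k\le n$ and $2k+j\le m-2$, there is a mapping satisfying AM1 such that every $x\in[0,1]^n$ admits $c\ne0$ with $\dim\Lambda(x,c)\ge k$ and $\dim\operatorname{Sol}(x,c)\ge j$.*

(ii) *If $k\le m-1$ and $2k+j\le n-1$, there is a mapping satisfying AM1 such that every $c$ in a nonempty open set admits $x\in\Omega$ with $\dim\operatorname{Sol}(x,c)\ge k$ and $\dim\Lambda(x,c)\ge j$.*

(iii) *If $2k\le m-2$, there is a system (13), with $n=k+m$, that has a solution of defect at least $k$ for every $b$ in a nonempty open set.*

**Proof.** (i) Take the mapping of Theorem 2.9(i) with $s=k$ and values in $\mathbb R^{m-j}$, and form the product of its values with $[0,1]^j$.

(ii) Take $W$ and $t$ from Lemma 2.5 with $d=n-j$ and $s=k$. Write $x=(\bar x,\hat x)\in\mathbb R^d\times\mathbb R^j$, and let $\Omega$ be an open ball containing $W\times\{0\}$. For large $R$, let $G(x)$ consist of the points $(z,\zeta,0)\in\mathbb R^k\times\mathbb R\times\mathbb R^{m-k-1}$ with
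$$|z|\le1,\qquad\zeta\le R,\qquad\langle t(a),z\rangle-\zeta\le|a|^2-2\langle a,\bar x\rangle-|\hat x|\quad(a\in W).$$
The values are nonempty and compact, and AM1 holds.

Let $x=(a,0)$ and $c=(t(a),-1,c')$ with $c'$ arbitrary. By (7), all the points
$$(z,\ |a|^2+\langle t(a),z\rangle,\ 0),\qquad|z|\le1,$$
are feasible. They satisfy the constraint indexed by $a$ with equality, so they are optimal. That constraint also gives
$$\varphi(x',c)\le|a|^2-2\langle a,\bar x'\rangle-|\hat x'|\qquad(x'\in\Omega),$$
with equality at $x'=x$. Hence $\dim\operatorname{Sol}(x,c)\ge k$ and $\dim\Lambda(x,c)\ge j$. Since $t(W)=[0,1]^k$, the positive multiples of these vectors $c$ form a set with nonempty interior.

(iii) Take the mapping of Theorem 2.9(i) with $k$ parameters and $s=k$. Let $K\subset\mathbb R^k\times\mathbb R^m$ be the closure of its graph, and let $Az=(0,z)$. For $b=(-x,b')$ with $x\in(0,1)^k$ and $b'\in\mathbb R^m$, choose $u\in\Sigma_k(x)$ and $z_0\in\operatorname{Sol}(x,u)$.

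Then $z=z_0+b'$ solves (13), with $Az-b=(x,z_0)$. The normal cone there contains $(-y,u)$ for all $y\in\Lambda(x,u)$. The differences of these vectors span a $k$-dimensional subspace of $\ker A^T$. □
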